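# A square-root law for estimating the individual parts of multiple Gaussian graphical models with a dense shared part

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang, Singh and Qi model $K$ precision matrices as one shared part plus sparse individual parts, and state an error rate that depends only on the pooled sample size $n_{tot}=Kn$. We determine how much the individual parts can gain from multi-tasking when the shared part is unrestricted. Consider $K\ge3$ well-conditioned Gaussian models on $p$ variables. Each individual part has at most $h$ nonzero entries, and no entry is individual in more than a third of the tasks. Let $q=\min(h,p)$. For fixed $\gamma>0$, $p^\gamma\le h\le p^{2-\gamma}$ and $K\le p^{1/\gamma}$, the minimax squared Frobenius error of the worst-estimated individual part is
$$\min\Big\{q,\ \frac{h\log p}{n}\Big(1+\frac{q}{n_{tot}}\Big)\Big\}.$$
This holds up to constants, except when $qK^{-\gamma}<n_{tot}<q$, where it holds up to a factor $e^{O(\sqrt{\log K})}$. Consequently, for $K\le(q^2/h)^{1-\gamma}$, reaching a small fixed fraction of the trivial error takes order $\sqrt{h\log p/K}$ samples per task. The saving is a factor $\sqrt K$. A polynomial-time estimator attains it. The lower bound builds a shared part that masks an arbitrary individual graph behind a chain of random rotations.

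**Keywords** Graphical model · Multi-task learning · Minimax lower bound

## List of symbols

| | |
|---|---|
| $K,\ p$ | Numbers of tasks and of variables |
| $n,\ n_{tot}$ | Samples per task and in total, $n_{tot}=Kn$ |
| $\Sigma^{(k)},\ \Omega^{(k)}$ | Covariance and precision matrix of task $k$ |
| $\Omega_S,\ \Omega_I^{(k)}$ | Shared part and $k$th individual part |
| $h,\ q$ | Sparsity of an individual part, and $\min(h,p)$ |
| $M$ | Eigenvalue bound, a fixed number greater than 1 |
| $\mathcal R$ | Minimax risk [Eq. (2)] |
| $\Vert\cdot\Vert_2,\ \Vert\cdot\Vert_F$ | Spectral (or Euclidean) norm and Frobenius norm |
| $\Vert Y\Vert_{L^u}$ | $(\mathbb E\lvert Y\rvert^u)^{1/u}$ |
| $P_{\mathcal V}$ | Orthogonal projection onto a subspace $\mathcal V$ |
| $\mathbb O(\mathcal V)$ | Group of orthogonal matrices that fix every vector of $\mathcal V$ |
| $c,\ C$ | Positive constants depending at most on $M$ and $\gamma$, varying between uses |

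## 1 Introduction

When the same variables are measured in several contexts, the edges peculiar to one context are often the object of study. The SIMULE estimator of Wang et al. (2017) targets these edges through the decomposition
$$\Omega^{(k)}=\Omega_S+\Omega_I^{(k)},\qquad k=1,\dots,K.\tag{1}$$
Its authors expect the shared part to be the denser component in biological data. They also state a rate $\sqrt{\log(Kp)/n_{tot}}$, under which $K$ tasks would reduce the samples needed per task by almost a factor $K$.

That rate cannot hold for the individual parts, since an edge present in one task is observed only $n$ times (Sect. 5.4). This objection does not tell us what the other tasks are worth. They still help to separate individual edges from the effects of an unknown shared graph, and this matters most when the shared graph is too dense to learn.

This paper measures that benefit. All results concern Gaussian tasks with bounded eigenvalues, in which each entry is individual in at most a third of the tasks. The lower bounds assume $p^\gamma\le h\le p^{2-\gamma}$ and large $p$.

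- *Estimator* With no sparsity assumption on $\Omega_S$, all individual parts can be estimated in polynomial time with squared error $O\big(\frac{h\log(Kp)}n(1+\frac q{n_{tot}})\big)$ (Theorem 1). The tasks may all differ from one another.
- *Lower bound* We construct a shared part under which an arbitrary individual graph has no effect on the marginal law of its own variables. We then bound the information about this graph in all $K$ data blocks together (Theorem 2). For $K$ polynomial in $p$, this matches the upper bound up to constants outside one window of sample sizes, and up to $e^{O(\sqrt{\log K})}$ inside it (Theorem 3).
- *Square-root law* For $K\le(q^2/h)^{1-\gamma}$, the sample size per task for a small fixed relative error is of order $\sqrt{h\log p/K}$ (Corollary 1). At this size, even the pooled sample has far fewer than $p$ observations.

## 2 Method

### 2.1 Background: shared and individual parts

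Task $k$ supplies $n$ independent samples from $N(0,\Sigma^{(k)})$, where $\Sigma^{(k)}=(\Omega^{(k)})^{-1}$. The tasks are independent, and $K,p\ge3$. Let $\mathcal U$ be the class of decompositions (1) into symmetric matrices that satisfy three conditions.

(C1) *Conditioning* The eigenvalues of each $\Omega^{(k)}$ lie in $[1/M,M]$.

(C2) *Sparsity* Each $\Omega_I^{(k)}$ has at most $h$ nonzero entries, where $h\ge1$ is an integer.

(C3) *Identifiability* Each entry is nonzero in at most $K/3$ of the matrices $\Omega_I^{(k)}$.

By (C3), $\Omega_S$ is the entrywise median of the $\Omega^{(k)}$. We study
$$\mathcal R=\inf_{\widehat\Omega_I}\ \sup_{\mathcal U}\ \mathbb E\max_k\big\|\widehat\Omega_I^{(k)}-\Omega_I^{(k)}\big\|_F^2.\tag{2}$$

### 2.2 Background: the differential network identity

Put $D^*_{kl}=\Omega^{(k)}-\Omega^{(l)}$. Zhao et al. (2014) estimate such a difference from the identity
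$$\Sigma^{(k)}D^*_{kl}\Sigma^{(l)}+\Sigma^{(k)}-\Sigma^{(l)}=0.\tag{3}$$
The matrix $D^*_{kl}$ has at most $2h$ nonzero entries, so its rank is at most $2q$. It therefore lies in the convex set
$$\mathcal C=\{D=D^T:\ \|D\|_2\le M,\ \|D\|_F^2\le2qM^2\}.$$
So does $\Delta_k^*=K^{-1}\sum_lD^*_{kl}$.

### 2.3 Averaging the identity over tasks

The dimension-dependent noise in the empirical version of (3) comes from multiplying two sample covariance matrices. Averaging over $l$ before thresholding reduces the variance of this term by a factor $K$.

Let $\Pi$ be the Frobenius projection onto $\mathcal C$, which is computed from an eigendecomposition. Let $\mathrm{soft}_\lambda$ denote entrywise soft thresholding, and let $\mathrm{sym}(A)=(A+A^T)/2$. Set
$$u=\log(Kp),\qquad\theta=\Big(1-\frac1{2M^4}\Big)^{1/2},\qquad\lambda(b)=C_0\sqrt{\frac ub\Big(1+\frac q{Kb}\Big)},$$
where $C_0$ is a large constant depending on $M$. Let $J$ be the largest integer $j\ge0$ with $(1-\theta)\theta^jn\ge2u$, or $J=-1$ if there is none. The batch sizes $b_j=\lfloor(1-\theta)\theta^jn\rfloor$ sum to at most $n$.

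**Algorithm 1** Estimating the individual parts

1. Set $\Delta_k=0$ for all $k$.
2. For $j=J,J-1,\dots,0$, form the second moment matrices $\widehat\Sigma^{(k)}$ from $b_j$ unused samples of each task. Then compute, for all $k,l$,
$$\nabla_k=\frac1K\sum_{l\ne k}\Big[\mathrm{sym}\big(\widehat\Sigma^{(k)}(\Delta_k-\Delta_l)\widehat\Sigma^{(l)}\big)+\widehat\Sigma^{(k)}-\widehat\Sigma^{(l)}\Big],\qquad Z_k=\Delta_k-M^{-2}\nabla_k,$$
$$D_{kl}=\Pi\big(\mathrm{soft}_{\lambda(b_j)}(Z_k-Z_l)\big),\qquad\Delta_k\leftarrow\frac1K\sum_lD_{kl}.$$
3. Output $\widehat\Omega_I^{(k)}=\Delta_k-\mathrm{median}_l\,\Delta_l$, with the median taken entrywise.

## 3 Construction: masking an individual graph

Fix integers $r\ge3$ and $m\ge1$, and let $a=(1-1/M)/4$. Let $Q$ be the $2r\times2r$ tridiagonal matrix with diagonal entries $1$ and neighbouring entries $-a$. Put $G=Q^{-1}$, $w=G\mathbf e_{2r}$ and $\tau=aw_1$. The Neumann series for $G$ has nonnegative terms and gives
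$$\|G\|_2\le2,\qquad1\le w_{2r}\le2,\qquad a^{2r}\le\tau\le1/2.$$

Let $\Psi$ be any symmetric $m\times m$ matrix with $\|\Psi\|_2\le a$. It represents the graph to be masked. Put
$$B=-\Psi(I+w_{2r}\Psi)^{-1},\qquad\text{so that }\|B\|_2\le2\|\Psi\|_2.$$
Let $W_0=I$, and let $W_1,\dots,W_r$ be independent Haar-distributed orthogonal $m\times m$ matrices. Arrange $(2r+1)m$ variables in layers $0,\dots,2r$ of size $m$. The nonzero blocks, up to transposition, are as follows, for $1\le\ell\le r$.

- $\Omega_S-I$ has $-aW_{\ell-1}W_\ell^T$ in position $(2\ell-2,2\ell-1)$, and $W_rBW_r^T$ in position $(2r,2r)$.
- $\Omega_I^{(1)}$ has $-aI$ in position $(2\ell-1,2\ell)$, and $\tau^2\Psi$ in position $(0,0)$.
- $\Omega_I^{(k)}=0$ for $k\ge2$.

Since $\|\Omega^{(k)}-I\|_2\le4a=1-1/M$, conditions (C1) and (C3) hold.

In task 1 the layers form a connected chain. The block $B$ at its far end is chosen to cancel the effect of $\tau^2\Psi$ on the marginal law of layer 0. In the other tasks every second link is missing, so $B$ is seen only in an unknown basis.

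Let $\mathbb P_\Psi$ be the law of all $K$ data blocks, averaged over $W_1,\dots,W_r$.

## 4 Related work

### 4.1 Joint and differential estimators

Hara and Washio (2013) and Lee and Liu (2015) also use decompositions of the form (1). The closest guarantees known to us are those of Zhao et al. (2024), who analyse both a joint estimator under (1) and the direct difference estimator of Yuan et al. (2017). They obtain a minimax rate for differences whose entrywise $\ell_1$ norm is bounded by a constant. That condition excludes a growing number of individual edges of fixed strength.

**Table 1** Squared Frobenius error bounds, for $K$ polynomial in $p$

| Result | Main assumptions | Bound |
|---|---|---|
| Joint estimator, error in $\Omega^{(k)}$ averaged over tasks (Zhao et al. 2024) | $\Omega_S$ has $s_0$ nonzero entries | $\frac{h\log p}n+\frac{s_0\log p}{n_{tot}}$ |
| Difference of two tasks (Zhao et al. 2024) | Bounded entrywise $\ell_1$ norm, $n\gg h^2\log p$ | $\frac{h\log p}n$ |
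| Theorem 1, worst individual part | (C1)–(C3) | $\frac{h\log p}n+\frac{hq\log p}{n\,n_{tot}}$ |

For multi-task regression with sparse shared coefficients and isotropic designs, Li and Li (2026) obtain a minimax rate that is a sum of a shared cost and an individual cost. We know of no earlier lower bound for model (1) that involves the product $n\,n_{tot}$.

### 4.2 Ideas used from elsewhere

Dasarathy et al. (2015) showed that suitably spread sparse matrices can be recovered from two-sided sketches of square-root size. Algorithm 1 takes gradient steps on a sum of the losses of Yuan et al. (2017). Its growing batches follow multi-stage stochastic methods such as Agarwal et al. (2012). Entrywise medians across tasks appear in Huang et al. (2023).

Verzelen and Gassiat (2018) showed that an unknown dense covariance can hide a regression functional; see also Kong and Valiant (2018). Our chain follows their idea of moving the signal into high-order moments. Here the hiding must be done by a part common to all tasks, and it must cover a whole graph. Our coupling of rotations is in the spirit of the analysis of Kac's walk by Oliveira (2009).

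## 5 Theoretical analysis

### 5.1 Upper bound

**Theorem 1** *For all $n,h\ge1$ and $K,p\ge3$, Algorithm 1 satisfies*
$$\sup_{\mathcal U}\mathbb E\max_k\big\|\widehat\Omega_I^{(k)}-\Omega_I^{(k)}\big\|_F^2\le C\min\Big\{q,\ \frac{h\log(Kp)}n\Big(1+\frac q{n_{tot}}\Big)\Big\},$$
*where $C$ depends only on $M$.*

### 5.2 Lower bound

The main step is an information bound for the construction of Sect. 3.

**Lemma 1** *Let $m\ge24rn_{tot}$ and $\|\Psi\|_2,\|\Psi'\|_2\le\psi\le a$. Suppose that the ordered eigenvalue vectors of $\Psi$ and $\Psi'$ are within Euclidean distance $\psi$. Then, with an absolute constant $C$,*
$$\mathrm{KL}(\mathbb P_\Psi\|\mathbb P_{\Psi'})\le C\psi^2n_{tot}\Big\{rn+m\Big(\frac{12n_{tot}}m\Big)^{r-1}\Big\}.$$

Without a mask, two such graphs can have divergence of order $\psi^2nm$. A long enough chain replaces the dimension $m$ by $rn_{tot}$.

From now on, fix $\gamma\in(0,1)$ and assume

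(C4) *Growth* $p^\gamma\le h\le p^{2-\gamma}$, $3\le K\le p^{1/\gamma}$, and $p$ exceeds a constant depending on $M$ and $\gamma$.

In particular, $q^2/h\ge p^\gamma$.

**Theorem 2** *Assume (C4).*

*(a) $\mathcal R\ge c\min\{q,\ h\log p/n\}$.*

*(b) Let the integers $r,d$ satisfy $3\le r\le\log p$, $p^\gamma h/q\le d\le q$ and*
$$d\ge200\,r^2\,n_{tot}\,K^{1/(r-2)}.\tag{4}$$
*Then*
$$\mathcal R\ge c^r\min\Big\{q,\ \frac{h\log p}n\cdot\frac d{n_{tot}}\Big\}.$$
*This remains true if each row of $\Omega_S$ must have at most $d$ nonzero entries, and each row of each $\Omega_I^{(k)}$ at most $h/q$.*

*(c) If $Kh\le p$, both bounds also hold when the maximum over tasks in Eq. (2) is replaced by the average.*

### 5.3 The benefit of multi-tasking

**Theorem 3** *Assume (C4), and put*
$$\rho=\min\Big\{q,\ \frac{h\log p}n\Big(1+\frac q{n_{tot}}\Big)\Big\}.$$
*If $n_{tot}\ge q$ or $n_{tot}\le qK^{-\gamma}$, then $c\rho\le\mathcal R\le C\rho$. For every $n$,*
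$$c\,e^{-C\sqrt{\log K}}\rho\le\mathcal R\le C\rho.$$

Without data, the worst-case error is of order $q$. Let $n^*$ be the smallest $n$ for which $\mathcal R\le\delta q$.

**Corollary 1** *Assume (C4), and fix $\delta>0$ sufficiently small in terms of $M$ and $\gamma$. Up to constants depending on $M,\gamma,\delta$,*
$$n^*\asymp\begin{cases}\sqrt{h\log p/K}&\text{if }K\le(q^2/h)^{1-\gamma},\\[2pt](h/q)\log p&\text{if }K\ge q^2/(h\log p).\end{cases}$$

For example, take $h=p$, so that the individual graphs have bounded average degree. Then $n^*\asymp\sqrt{p\log p/K}$ for $K\le p^{1-\gamma}$. Once $K\ge p/\log p$, order $\log p$ samples per task suffice.

### 5.4 The pooled rate

Theorem 4(a) of Wang et al. (2017) asserts an entrywise error $O(\sqrt{\log(Kp)/n_{tot}})$ for all tasks, with probability tending to one as $p$ grows. A two-point argument rules this out, even for sparse shared parts.

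Let every task have precision matrix $I$, except that task 1 may have $I+t(\mathbf e_1\mathbf e_2^T+\mathbf e_2\mathbf e_1^T)$ with $t=1/(4\sqrt n)$. The divergence between the two cases is $-\frac n2\log(1-t^2)\le1/16$. By Pinsker's inequality, any estimator errs by at least $t/2$ with probability at least $0.4$ in one of them. This contradicts the asserted rate when $p$ and $K/\log(Kp)$ are large. The proof given there treats each sample covariance entry as an average of $n_{tot}$ terms, although only $n$ samples contribute to it.

## 6 Proof of theorems

In this section we write $N=n_{tot}$.

### 6.1 Theorem 1

*Proof* Consider one round, with batch size $b\ge u\ge2$ and threshold $\lambda=\lambda(b)$, and condition on the earlier rounds. The maps $\Pi$ and $\mathrm{soft}_\lambda$ are odd, so $D_{lk}=-D_{kl}$. Hence the iterates always satisfy $\Delta_k\in\mathcal C$ and $\sum_k\Delta_k=0$.

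Put $E_k=\Delta_k-\Delta_k^*$, so that $\sum_kE_k=0$. On symmetric matrices, define $\mathcal S_{kl}(E)=\mathrm{sym}(\Sigma^{(k)}E\Sigma^{(l)})$. This operator equals $\mathcal S_{lk}$, is self-adjoint, and has spectrum in $[M^{-2},M^2]$. By Eq. (3) and independence of the tasks,
$$\nabla_k=\frac1K\sum_l\mathcal S_{kl}(E_k-E_l)+\Xi_k,\qquad\mathbb E\,\Xi_k=0.$$

*Step 1: the noise.* We claim that
$$\|(\Xi_k)_{ij}\|_{L^u}\le C\sqrt{\frac ub\Big(1+\frac q{Kb}\Big)}.\tag{5}$$
We use Bernstein's inequality in moment form. A centred sum of $\nu\ge u$ independent terms, each a product of two centred Gaussians of variance at most 1, has $L^u$ norm at most $C\sqrt{u\nu}$. Thus the terms $\widehat\Sigma^{(k)}-\widehat\Sigma^{(l)}$ contribute at most $C\sqrt{u/b}$.

Let $A_l=\Delta_k-\Delta_l\in2\mathcal C$ and $V=K^{-1}\sum_{l\ne k}A_l\widehat\Sigma^{(l)}$. The remaining noise is the symmetrization of
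$$\Sigma^{(k)}(V-\mathbb EV)+(\widehat\Sigma^{(k)}-\Sigma^{(k)})V.$$
Entries of the first term have $L^u$ norm at most $C\sqrt{u/(Kb)}$. Since $V$ is independent of $\widehat\Sigma^{(k)}$, entry $(i,j)$ of the second has conditional $L^u$ norm at most $C\sqrt{u/b}\,\|V\mathbf e_j\|_2$.

Now $V\mathbf e_j=(Kb)^{-1}\sum_{l\ne k}\sum_xA_lx\,x_j$, where $x$ runs over the batch of task $l$. Condition on all the coordinates $x_j$, and put $\bar t=(Kb)^{-1}\sum_{l\ne k}\sum_xx_j^2$. Each $x$ is then Gaussian, with mean of norm at most $M^2|x_j|$ and covariance at most $MI$. So $V\mathbf e_j$ is Gaussian with mean of norm at most $C\bar t$. Its covariance has trace at most $C\bar tq/(Kb)$ and spectral norm at most $C\bar t/(Kb)$.

By Gaussian concentration, the conditional $L^u$ norm of $\|V\mathbf e_j\|_2$ is at most $C\bar t+C\sqrt{\bar t(q+u)/(Kb)}$. Since $\|\bar t\|_{L^u}\le C$ and $u\le b$, Eq. (5) follows.

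*Step 2: thresholding.* Choose $C_0$ so that each entry $z$ of each $M^{-2}(\Xi_k-\Xi_l)$ has $\|z\|_{L^u}\le e^{-2}\lambda$. Then
$$\mathbb E(|z|-\lambda)_+^2\le\lambda^{2-u}\,\mathbb E|z|^u\le\lambda^2(Kp)^{-2}.$$
Define
$$\eta=\max_{k,l}\big\|\mathrm{soft}_\lambda\big(D^*_{kl}-M^{-2}(\Xi_k-\Xi_l)\big)-D^*_{kl}\big\|_F.$$
If the noise entries were clipped to $[-\lambda,\lambda]$, each norm would be at most $2\lambda\sqrt{2h}$. Soft thresholding is nonexpansive, and the squared excesses over all $k,l,i,j$ have expected sum at most $\lambda^2$. Therefore
$$\|\eta\|_{L^2}\le4\lambda\sqrt h.\tag{6}$$

*Step 3: contraction.* Put
$$\alpha=\Big(\frac1K\sum_k\|E_k\|_F^2\Big)^{1/2},\qquad\beta=\max_k\|E_k\|_F,\qquad L_k=E_k-\frac1{M^2K}\sum_l\mathcal S_{kl}(E_k-E_l).$$
Let $\kappa=1-M^{-4}$. The map $(E_k)\mapsto(K^{-1}\sum_l\mathcal S_{kl}(E_k-E_l))$ is self-adjoint and preserves the tuples with sum zero. Its quadratic form is
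$$\frac1{2K}\sum_{k,l}\langle E_k-E_l,\mathcal S_{kl}(E_k-E_l)\rangle.$$
For such tuples, $(2K)^{-1}\sum_{k,l}\|E_k-E_l\|_F^2=\sum_k\|E_k\|_F^2$. So the spectrum of the map on them lies in $[M^{-2},M^2]$. It follows that $\sum_kL_k=0$ and $K^{-1}\sum_k\|L_k\|_F^2\le\kappa^2\alpha^2$. Separating the terms in $E_k$ from those in $E_l$ also gives $\|L_k\|_F\le\kappa\beta+\alpha$.

Let $H_{kl}=D_{kl}-D^*_{kl}$. Both $\Pi$ and $\mathrm{soft}_\lambda$ are nonexpansive, and $\Pi$ fixes $D^*_{kl}$. Hence
$$\|H_{kl}\|_F\le\|L_k-L_l\|_F+\eta.$$
Mark updated quantities with $+$, so that $E_k^+=K^{-1}\sum_lH_{kl}$. By antisymmetry and Cauchy–Schwarz,
$$(\alpha^+)^2=\frac1{2K^2}\sum_{k,l}\langle E_k^+-E_l^+,H_{kl}\rangle\le\alpha^+\Big(\frac1{2K^2}\sum_{k,l}\|H_{kl}\|_F^2\Big)^{1/2}.$$
Thus $\alpha^+\le\kappa\alpha+\eta$. The triangle inequality gives $\beta^+\le\kappa\beta+2\alpha+\eta$. So $\phi=\beta+4M^4\alpha$ satisfies
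$$\phi^+\le\theta^2\phi+5M^4\eta.\tag{7}$$

*Step 4: all rounds.* We always have $\phi\le C\sqrt q$. Moreover, $\lambda(b_j)\le C\theta^{-j}\lambda(n)$ and $\theta^{J+1}\le\min(1,Cu/n)$. By Eqs. (6) and (7), the final value of $\phi$ obeys
$$\|\phi\|_{L^2}\le C\theta^{2(J+1)}\sqrt q+C\sqrt h\sum_{j=0}^J\theta^{2j}\lambda(b_j)\le C\sqrt h\,\lambda(n).$$

*Step 5: the median.* We have $\Delta_k^*=\Omega_I^{(k)}+\Lambda$, where $\Lambda=\Omega_S-K^{-1}\sum_l\Omega^{(l)}$. Suppose that at some entry the median of the $\Delta_l$ is at distance $t$ from $\Lambda$. Then at least $K/2$ of the $\Delta_l$ are at distance at least $t$ from $\Lambda$ there. By (C3), at least $K/6$ of the $E_l$ have magnitude at least $t$ at that entry.

Summing over entries gives $\|\mathrm{median}_l\Delta_l-\Lambda\|_F^2\le6\alpha^2$. Every output therefore has error at most $\beta+\sqrt6\,\alpha\le\phi$. □

### 6.2 Two lemmas on rotations

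The rotations below are built from singular value decompositions and can be chosen measurably.

**Lemma 2** *For orthogonal matrices $O,O'$ and a subspace $\mathcal V$, there is $R\in\mathbb O(\mathcal V)$ with*
$$\|O-RO'\|_F^2\le3\|P_{\mathcal V}(O-O')\|_F^2.$$

*Proof* Write $X=OO'^T$ in blocks with respect to $\mathcal V\oplus\mathcal V^\perp$. Then
$$\|P_{\mathcal V}(O-O')\|_F^2=\|X_{11}-I\|_F^2+\|X_{12}\|_F^2,$$
and orthogonality gives $\|X_{21}\|_F=\|X_{12}\|_F$. Take $R=\mathrm{diag}(I,Y)$, where $Y$ is an orthogonal polar factor of $X_{22}$. The singular values $\sigma_i$ of $X_{22}$ lie in $[0,1]$, so
$$\|X_{22}-Y\|_F^2=\sum_i(1-\sigma_i)^2\le\sum_i(1-\sigma_i^2)=\|X_{12}\|_F^2.$$
Adding the four blocks of $X-R$ proves the claim. □

**Lemma 3** *Let $m\ge3N$. Let $\mathcal V$ be the column span of an $m\times2N$ standard Gaussian matrix, and let $\xi_1,\xi_2$ be disjoint groups of $n$ of its columns. Fix symmetric $A_1,A_2$ of spectral norm at most $\psi$, and an orthogonal $U$. Put*
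$$v=A_1\xi_1+A_2\xi_2,\qquad v'=UA_1U^T\xi_1+UA_2U^T\xi_2.$$
*Then $\mathbb E\min_{R\in\mathbb O(\mathcal V)}\|v-Rv'\|_F^2\le C\psi^2nN$.*

*Proof* Every $R\in\mathbb O(\mathcal V)$ fixes $\xi_1$ and $\xi_2$. We may therefore subtract $(\operatorname{tr}A_i/m)I$ from $A_i$, and assume $\operatorname{tr}A_i=0$ and $\|A_i\|_2\le2\psi$.

Let $x$ be a column of $\xi_i$. Given $x$, the space $\mathcal V\cap x^\perp$ is uniformly distributed in $x^\perp$, with dimension $2N-1$. Hence
$$\mathbb E\|P_{\mathcal V}A_ix\|_2^2\le\mathbb E\frac{(x^TA_ix)^2}{\|x\|_2^2}+\frac{2N-1}{m-1}\operatorname{tr}A_i^2=\Big(\frac2{m+2}+\frac{2N-1}{m-1}\Big)\operatorname{tr}A_i^2.$$
It follows that $\mathbb E\|P_{\mathcal V}v\|_F^2\le C\psi^2nN$.

The columns of $v$ are independent $N(0,S)$ vectors with $S=A_1^2+A_2^2$. Let $t=\operatorname{tr}S$, which we may assume is positive. The singular values of $v$ satisfy
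$$\mathbb E\sum_{i=1}^n(\sigma_i(v)-\sqrt t)^2\le\frac{\mathbb E\|v^Tv-tI\|_F^2}t=\frac{n(n+1)\operatorname{tr}S^2}t\le C\psi^2n^2.$$
By Mirsky's inequality, the singular values of $v-P_{\mathcal V}v$ are within Euclidean distance $\|P_{\mathcal V}v\|_F$ of those of $v$. Replacing them all by $\sqrt t$ yields a matrix $Y$ with $n$ orthonormal columns in $\mathcal V^\perp$ and
$$\mathbb E\|v-\sqrt t\,Y\|_F^2\le C\psi^2nN.$$
The same argument gives a matrix $Y'$ for $v'$, with the same $t$. Choose $R\in\mathbb O(\mathcal V)$ with $RY'=Y$. □

### 6.3 Lemma 1

*Proof* We use two standard facts.

- By joint convexity, the divergence between two mixtures is at most the expected divergence between their components, under any coupling of the mixing variables.
- Centred Gaussians whose precision matrices $\Omega,\Omega'$ have spectra in $[1/2,3/2]$ have divergence at most $C\|\Omega-\Omega'\|_F^2$.

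Primes mark quantities built from $\Psi'$. Choose an orthogonal $U$ that maps an ordered eigenbasis of $\Psi$ to one of $\Psi'$. For any Lipschitz function $f$ on $[-1/4,1/4]$,
$$\|Uf(\Psi)U^T-f(\Psi')\|_F\le\mathrm{Lip}(f)\,\psi.\tag{8}$$

*Step 1: removing the bases.* Store samples as columns, and multiply layers $2\ell-1$ and $2\ell$ by $W_\ell^T$. In these coordinates every link equals $-aI$ and the last diagonal block equals $I+B$. The transformed data are therefore independent of $W_1,\dots,W_r$.

First consider tasks $2,\dots,K$. For $1\le\ell\le r$, let $F_\ell\in\mathbb R^{m\times2(N-n)}$ collect their layers $2\ell-2$ and $2\ell-1$. Let $F_{r+1}$ collect their layer $2r$. These matrices are independent.

For $\ell\le r$, the matrix $F_\ell$ is a standard Gaussian matrix multiplied on the right by a fixed invertible matrix. Its law is invariant under left rotations and does not involve $\Psi$. The columns of $F_{r+1}$ have precision matrix $I+B$.

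Now let $g_0,\dots,g_{2r}\in\mathbb R^{m\times n}$ be the layers of task 1, and put $T=[g_1,\dots,g_{2r}]$. Since $B(I+w_{2r}B)^{-1}=-\Psi$, the Woodbury identity gives
$$(Q\otimes I+\mathbf e_{2r}\mathbf e_{2r}^T\otimes B)^{-1}=G\otimes I+ww^T\otimes\Psi.\tag{9}$$
The marginal precision matrix of layer 0 is thus
$$I+\tau^2\Psi-a^2(G_{11}I+w_1^2\Psi)=(1-a^2G_{11})I.$$
This is the masking property: $g_0$ is a scaled standard Gaussian matrix, whatever $\Psi$ is.

Given layer 0, the other layers of a sample have covariance (9), and $g_j$ has mean $aG_{j1}g_0+\tau w_j\Psi g_0$. The matrix $G-ww^T/w_{2r}$ is positive semidefinite, by the Schur complement formula. We can therefore write
$$g_j=aG_{j1}g_0+\zeta_j+w_jy,\qquad1\le j\le2r.\tag{10}$$
Here $\zeta$ is centred Gaussian and independent of $(g_0,y)$, with covariance $(G-ww^T/w_{2r})\otimes I$ per sample. Given $g_0$, the matrix $y$ has mean $\tau\Psi g_0$ and column covariance $I/w_{2r}+\Psi$.

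Put $\sigma^2=1/w_{2r}-1/8\ge3/8$ and $\Phi=(\sigma^2I+\Psi)^{1/2}-\sigma I$, so that $\|\Phi\|_2\le2\psi$. With independent standard Gaussian matrices $\xi_0,\xi_1$, we may take
$$y=8^{-1/2}\xi_0+\sigma\xi_1+v,\qquad v=\Phi\xi_1+\tau\Psi g_0.\tag{11}$$

*Step 2: a more informative experiment.* The observations are a fixed function of $g_0$, $F_1$ and the matrices $W_\ell[F_\ell,F_{\ell+1},T]$ for $1\le\ell\le r$.

Let $\mathcal V_1$ be the column span of $[g_0,F_1]$, and draw $R_1$ from the Haar measure on $\mathbb O(\mathcal V_1)$. Put $O_1=R_1$, $\widetilde T=R_1T$ and $\widetilde F_1=F_1$. For $\ell=2,\dots,r$, define in turn
$$\widetilde F_\ell=O_{\ell-1}F_\ell,\quad\mathcal V_\ell=\mathrm{span}[\widetilde T,\widetilde F_\ell],\quad R_\ell\sim\mathrm{Haar}(\mathbb O(\mathcal V_\ell)),\quad O_\ell=R_\ell O_{\ell-1}.$$
Finally, put $\widetilde F_{r+1}=O_rF_{r+1}$. By construction,
$$W_\ell[F_\ell,F_{\ell+1},T]=(W_\ell O_\ell^T)[\widetilde F_\ell,\widetilde F_{\ell+1},\widetilde T].$$
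The matrices $W_\ell O_\ell^T$ are independent Haar matrices, independent of the transformed data and of the $R_\ell$. So the observations can be simulated, without knowing $\Psi$, from
$$\mathcal Y=(g_0,\widetilde T,\widetilde F_1,\dots,\widetilde F_r)\quad\text{and}\quad\widetilde F_{r+1}.$$

For $2\le\ell\le r$, rotation invariance shows that $\widetilde F_\ell$ has the law of $F_\ell$. It is also independent of $(g_0,T,\widetilde F_1,R_1,\dots,\widetilde F_{\ell-1},R_{\ell-1})$. Data processing and the chain rule now give
$$\mathrm{KL}(\mathbb P_\Psi\|\mathbb P_{\Psi'})\le\mathcal I_1+\mathcal I_2.$$
Here $\mathcal I_1$ is the expected divergence between the conditional laws of $\widetilde T$ given $(g_0,F_1)$. Likewise, $\mathcal I_2$ is the expected divergence for $\widetilde F_{r+1}$ given $\mathcal Y$.

*Step 3: the term $\mathcal I_1$.* Apply $R_1$ to Eq. (10). It fixes $g_0$. The pair $(R_1\zeta,R_1\xi_0)$ has the law of $(\zeta,\xi_0)$ and is independent of $(g_0,F_1,\xi_1,R_1)$. It therefore suffices to bound the conditional divergence for $R_1y$. By Eq. (11), this matrix is $R_1(\sigma\xi_1+v)$ plus independent Gaussian noise of variance $1/8$.

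Let $\mathcal V=\mathrm{span}[\xi_1,g_0,F_1]$, which has dimension $2N$. Use the same $\xi_1$ under both hypotheses. Let $R^*\in\mathbb O(\mathcal V)$ minimize $\|v-R^*v'\|_F$, and set $R_1'=R_1R^*$. Since $\mathbb O(\mathcal V)\subset\mathbb O(\mathcal V_1)$, the matrix $R_1'$ has the required Haar law given $(g_0,F_1,\xi_1)$.

The two means differ by $R_1(v-R^*v')$. By Eq. (8), replacing $v'$ with $U\Phi U^T\xi_1+\tau U\Psi U^Tg_0$ changes it by at most $C\psi^2n$ in mean square. Lemma 3 then yields
$$\mathcal I_1\le4\,\mathbb E\|v-R^*v'\|_F^2\le C\psi^2nN.$$

*Step 4: the term $\mathcal I_2$.* By the independence noted in Step 2, the rotations $R_1,\dots,R_r$ are independent given $\mathcal Y$. The conditional law of $R_1$ depends only on $(g_0,F_1,\widetilde T)$ and the hypothesis. For $\ell\ge2$, the conditional law of $R_\ell$ is Haar on $\mathbb O(\mathcal V_\ell)$ under either hypothesis.

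Draw $\mathcal Y$ under $\Psi$. Since $\mathcal I_1<\infty$, the conditional laws under $\Psi'$ are almost surely defined. Draw $R_1$ and $R_1'$ independently from their conditional laws. For $\ell\ge2$, let $R_\ell^*$ be the rotation that Lemma 2 gives for $O_{\ell-1}$, $O'_{\ell-1}U$ and $\mathcal V_\ell$. Draw $R_\ell$ from its Haar law and set $R'_\ell=R_\ell R_\ell^*$. Given $\mathcal Y$ and the earlier rotations, $R_\ell'$ is again Haar, so this is a valid coupling.

Put $A_\ell=O_\ell-O'_\ell U$ and $t_\ell=\mathbb E\|A_\ell\|_F^2$. Then $\|A_\ell\|_2\le2$, and Lemma 2 gives
$$\|A_\ell\|_F^2\le3\|P_{\mathcal V_\ell}A_{\ell-1}\|_F^2.$$
The matrix $\widetilde F_\ell$ is independent of $(\widetilde T,A_{\ell-1})$. Let $P$ project onto the span of $\widetilde T$, whose dimension is at most $2rn\le m/2$. By rotation invariance,
$$\mathbb E[P_{\mathcal V_\ell}\mid\widetilde T,A_{\ell-1}]\preceq P+\frac{4N}m(I-P).$$
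Since $\|PA_{\ell-1}\|_F^2\le8rn$, we obtain
$$t_\ell\le24rn+\frac{12N}m\,t_{\ell-1}.$$
As $t_1\le4m$ and $12N/m\le1/2$, this gives $t_r\le48rn+4m(12N/m)^{r-1}$.

Given $\mathcal Y$ and the rotations, the $N-n$ columns of $\widetilde F_{r+1}$ are independent with precision matrix $I+O_rBO_r^T$. By Eq. (8), $\|UBU^T-B'\|_F\le4\psi$. Consequently,
$$\|O_rBO_r^T-O_r'B'O_r'^T\|_F\le4\psi\|A_r\|_F+4\psi.$$
Thus $\mathcal I_2\le C\psi^2N(t_r+1)$. Adding the bound on $\mathcal I_1$ completes the proof. □

### 6.4 Theorem 2

We need many sparse graphs with almost the same spectrum.

**Lemma 4** *Let $m,s$ be positive integers such that $\nu=\lfloor m/(2s)\rfloor$ exceeds a sufficiently large absolute constant. There is a set $\mathcal A$ of symmetric $m\times m$ matrices with $\log|\mathcal A|\ge\frac1{16}sm\log\nu$ and the following properties. Each member has spectral norm at most 1 and at most $s$ nonzero entries per row. Distinct members satisfy $\|A-A'\|_F^2\ge m/8$, and their ordered eigenvalue vectors are within distance 1.*

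*Proof* Consider the bipartite graphs whose biadjacency matrix is an $s\times s$ array of $\nu\times\nu$ permutation matrices. They are $s$-regular and have $L=s^2\nu\ge sm/4$ edges. There are $(\nu!)^{s^2}\ge(\nu/3)^L$ of them. At most $2^L\nu^{L/2}$ share half or more of the edges of a given one. Greedy selection therefore gives at least $(\sqrt\nu/6)^L$ graphs whose pairwise symmetric differences have at least $L$ edges.

Marcus et al. (2015) proved that for $s\ge3$ every $s$-regular bipartite graph has an edge signing whose signed adjacency matrix has spectral norm at most $2\sqrt{s-1}$. For $s\le2$, any signing has norm at most $2\sqrt s$. Sign each graph accordingly, divide by $2\sqrt s$, and pad with zeros to size $m$. The squared Frobenius distances are at least $2L/(4s)\ge m/8$.

Divide $[-1,1]$ into $2m$ equal intervals. The $m$ eigenvalues of a matrix have at most $\binom{3m-1}m\le8^{4L}$ possible histograms. Keep the matrices with the most common one. Their ordered eigenvalues differ by at most $1/m$ each. For large $\nu$, at least $\nu^{L/4}$ matrices remain. □

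*Proof of Theorem 2* Put $s=\lfloor h/q\rfloor$, so that $h/2\le sq\le h$. Unused variables are taken to be independent standard normals in every task.

We use Fano's inequality in the following form. Suppose that the targets indexed by $\mathcal A$ have pairwise squared distances at least $D^2$. If every pairwise divergence is at most $\frac12\log|\mathcal A|-\log2$, then the Bayes squared error under the uniform prior is at least $D^2/8$.

(a) Apply Lemma 4 with $m=q$. Then $\nu\ge p^\gamma/4$ and $\log|\mathcal A|\ge ch\log p$. Take $\Omega_S=I$ and $\Omega_I^{(1)}=\psi A$ for $A\in\mathcal A$, with all other individual parts zero. The pairwise divergences are at most $Cn\psi^2q$. Choose
$$\psi^2=\min\{a^2,\ c_1h\log p/(nq)\}$$
with $c_1$ small. The Bayes risk is then at least $\psi^2q/64$, as required.

(b) We first build a prior on one group of $d$ variables. Let $m=\lfloor d/(4r)\rfloor$. By Eq. (4),
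$$m\ge\frac d{8r}\ge25rNK^{1/(r-2)}.$$
So Lemma 1 applies, and
$$m(12N/m)^{r-1}=12N(12N/m)^{r-2}\le12N/K=12n.$$
In Lemma 4 we have $\nu\ge p^\gamma/(32\log p)$, so $\log|\mathcal A|\ge c\,sd\log p/r$.

Use the construction of Sect. 3 with $\Psi=\psi A$, where $A$ is uniform on $\mathcal A$. It occupies $(2r+1)m\le d$ variables, and its individual part has at most $s$ nonzero entries per row. By Lemma 1, the pairwise divergences are at most $Cr\psi^2nN$. Choose
$$\psi^2=\min\Big\{a^2,\ \frac{c_1sd\log p}{r^2nN}\Big\}$$
with $c_1$ small. By Fano's inequality, the Bayes risk for the block $\tau^2\psi A$ of $\Omega_I^{(1)}$ is at least
$$\frac{\tau^4\psi^2m}{64}\ge c^r\,d\min\Big\{1,\ \frac{sd\log p}{nN}\Big\},$$
where we used $\tau\ge a^{2r}$.

Now place $\lfloor q/d\rfloor$ independent copies of this prior on disjoint groups of variables. The resulting parameters lie in $\mathcal U$ and satisfy the stated row restrictions. The pairs (parameter, data) of different groups are independent, so their Bayes risks add. Since $d\lfloor q/d\rfloor\ge q/2$ and $sq\ge h/2$, this proves (b).

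(c) Each of the priors above uses at most $q=h$ variables. If $Kh\le p$, place $K$ independent copies on disjoint groups of variables, with task $k$ playing the role of task 1 in copy $k$. Conditions (C1)–(C3) still hold. By independence of the groups, the Bayes risk bound now holds for every task, and hence for the average. □

### 6.5 Theorem 3 and Corollary 1

*Proof of Theorem 3* The upper bound follows from Theorem 1, since $\log(Kp)\le C\log p$. Theorem 2(a) gives
$$\mathcal R\ge\frac{c\rho}{1+q/N}.\tag{12}$$
Theorem 2(b) with $d=q$ gives, for $3\le r\le\log p$,
$$\mathcal R\ge c^r\rho\qquad\text{whenever }q/N\ge200r^2K^{1/(r-2)}.\tag{13}$$

If $N\ge q$, use Eq. (12).

If $N\le qK^{-\gamma}$, take $r=2+\lceil2/\gamma\rceil$, so that $K^{1/(r-2)}\le\sqrt{q/N}$. Either Eq. (13) applies, or $q/N\le(200r^2)^2$ and Eq. (12) suffices.

For general $N$, take $r=2+\lceil\sqrt{\log K}\rceil$, which is at most $\log p$ by (C4). Either Eq. (13) applies, or $q/N\le200r^2e^{\sqrt{\log K}}$ and we use Eq. (12). In both cases $\mathcal R\ge ce^{-C\sqrt{\log K}}\rho$. □

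*Proof of Corollary 1* Theorem 1 shows that $n^*$ is at most a constant multiple of
$$(h/q)\log p+\sqrt{h\log p/K}.$$

If $K\ge q^2/(h\log p)$, the first term dominates. Theorem 2(a) gives $\mathcal R\ge cq$ for all $n\le(h/q)\log p$.

If $K\le(q^2/h)^{1-\gamma}$, the second term dominates for large $p$. For every $n\le\sqrt{h\log p/K}$ we then have $\rho=q$ and
$$\frac qN\ge\frac{(q^2/h)^{\gamma/2}}{\sqrt{\log p}}\ge K^{\gamma/4}.$$
Theorem 3, applied with $\gamma/4$, gives $\mathcal R\ge cq$. Taking $\delta<c$ proves both lower bounds. □

## 7 Conclusions

With an unrestricted shared part, the error in the individual parts has two terms. The first, $h\log p/n$, is unaffected by the other tasks. The second depends on the product of a task's own sample size and the pooled sample size. In the range $K\le(q^2/h)^{1-\gamma}$ of Corollary 1, this makes $K$ tasks worth a factor $\sqrt K$ in samples per task, and no estimator can gain more.

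Three questions are not settled here. Our bounds differ by $e^{O(\sqrt{\log K})}$ when $qK^{-\gamma}<n_{tot}<q$. For shared graphs of degree $d$ much smaller than $q$, Theorem 2(b) has no matching upper bound. The nonparanormal model is not treated.

## References

Agarwal, A., Negahban, S., & Wainwright, M. J. (2012). Stochastic optimization and sparse statistical recovery: Optimal algorithms for high dimensions. In *Advances in Neural Information Processing Systems 25*.

Dasarathy, G., Shah, P., Bhaskar, B. N., & Nowak, R. D. (2015). Sketching sparse matrices, covariances, and graphs via tensor products. *IEEE Transactions on Information Theory*, *61*, 1373–1388.

Hara, S., & Washio, T. (2013). Learning a common substructure of multiple graphical Gaussian models. *Neural Networks*, *38*, 23–38.

Huang, X., Xu, K., Lee, D., Hassani, H., Bastani, H., & Dobriban, E. (2023). Optimal multitask linear regression and contextual bandits under sparse heterogeneity. arXiv:2306.06291.

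Kong, W., & Valiant, G. (2018). Estimating learnability in the sublinear data regime. In *Advances in Neural Information Processing Systems 31*.

Lee, W., & Liu, Y. (2015). Joint estimation of multiple precision matrices with common structures. *Journal of Machine Learning Research*, *16*, 1035–1062.

Li, X., & Li, Z. (2026). Multitask regression with pairwise fusion. arXiv:2609.27280.

Marcus, A. W., Spielman, D. A., & Srivastava, N. (2015). Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Annals of Mathematics*, *182*, 307–325.

Oliveira, R. I. (2009). On the convergence to equilibrium of Kac's random walk on matrices. *Annals of Applied Probability*, *19*, 1200–1231.

Verzelen, N., & Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, *24*, 3683–3710.

Wang, B., Singh, R., & Qi, Y. (2017). A constrained ℓ1 minimization approach for estimating multiple sparse Gaussian or nonparanormal graphical models. *Machine Learning*, *106*, 1381–1417. arXiv:1605.03468.

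Yuan, H., Xi, R., Chen, C., & Deng, M. (2017). Differential network analysis via lasso penalized D-trace loss. *Biometrika*, *104*, 755–770.

Zhao, B., Ma, C., & Kolar, M. (2024). Trans-Glasso: A transfer learning approach to precision matrix estimation. arXiv:2411.15624.

Zhao, S. D., Cai, T. T., & Li, H. (2014). Direct estimation of differential networks. *Biometrika*, *101*, 253–268.
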